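# A Utilization Threshold for Multicast Delay Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many multicast probes are needed to estimate the delay distribution, or just the mean delay, of a link in a large known tree. Link delays are independent, bounded, zero with probability at least $p>0$, and otherwise atomless. On the balanced tree with branching ratio $b$ and $N$ receivers, the minimax cost changes abruptly at link utilization $1-1/b$. If $bp>1$, accuracy $\varepsilon$ in Wasserstein distance costs $\Theta(\varepsilon^{-2})$ probes for every $N$, as it would with direct observation of the link. If $bp<1$, the logarithm of the cost has order $\log(1/\varepsilon)+\min\{1/\varepsilon,\log N\}$. The same holds for the mean, with $\varepsilon^{-1/2}$ inside the minimum. When $bp<1$, a continuous function of the centered delay must be analytic inside its range if its expectation can be estimated at a polynomial rate uniformly in $N$. The lower bounds follow from a smoothing inequality for inhomogeneous trees.**

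***Index Terms*—End-to-end measurement, minimax estimation, multicast, packet delay, percolation, phase transition.**

## I. Introduction

### A. Background and Motivation

Network tomography seeks to locate poor performance inside a network using only measurements at its edge. Duffield and Lo Presti [5] showed that covariances of multicast delays yield the delay variance of every link. To handle large trees, they introduced local aggregators, which average receiver delays recursively toward the root.

An operator usually wants more than the variance, namely the mean queueing delay or the whole distribution. These are identifiable when each link has positive probability of zero delay, and consistent estimators are known [3], [10], [13]. Consistency, however, concerns a fixed tree and an unlimited supply of probes. Measurements must finish while traffic remains stationary, and the trees of interest are large. It therefore matters whether the mean and the distribution can be estimated with a number of probes that stays moderate as the tree grows.

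### B. Contribution

We show that the answer depends on the load. Call a link *idle* for a probe that suffers no delay there. The deciding quantity is the expected number of idle links leaving a branch node.

Consider the balanced $b$-ary tree with $N$ receivers. Let the link delays be independent, lie in $[0,1]$, vanish with probability at least $p\in(0,1)$, and have no other atom. The worst-case number $n$ of probes needed for accuracy $\varepsilon$ is as follows (Theorem 5).

| Quantity | Light load, $bp>1$ | Heavy load, $bp<1$ |
|---|---|---|
| Mean | $n\asymp\varepsilon^{-2}$ | $\log n\asymp\log\frac1\varepsilon+\min\{\varepsilon^{-1/2},\log N\}$ |
| Distribution (Wasserstein distance) | $n\asymp\varepsilon^{-2}$ | $\log n\asymp\log\frac1\varepsilon+\min\{\varepsilon^{-1},\log N\}$ |

Under heavy load, the best accuracy that holds for all tree sizes is thus of order $1/\log n$ for the distribution and $1/\log^2n$ for the mean. The variance, by contrast, costs $O(\varepsilon^{-2})$ probes at every load. Theorem 6 explains the difference: among expectations of continuous functions of the centered delay, only analytic ones retain a polynomial rate.

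The main step is a smoothing inequality (Theorem 2). It does not follow from the absence of idle paths alone, because a busy link transmits the delay accumulated above it and merely adds noise. The idea is the following. Shifting the delay at a node is equivalent to shifting the delay on every link of a cut below it. A derivative with respect to that shift can therefore be passed to a cut of busy links. Each such link absorbs one derivative and is then replaced by the nearest busy links beneath it. When idle links do not percolate, the cut grows only linearly, so $m$ derivatives cost about $C^m m!$. The subtree then acts like analytic noise, even if the individual links have atoms and discontinuous densities.

Section II gives the model. Section III treats light load, and Section IV gives the smoothing inequality. Section V constructs an estimator that matches the lower bounds. These three sections allow inhomogeneous trees. Section VI combines them, and Section VII concludes. The proofs are in the Appendix.

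### C. Scope and Implications for Measurement

A Poisson probe finds a first-in first-out queue of utilization $\rho$ empty with probability $1-\rho$. With one queue per link, the threshold on a binary tree is therefore 50% utilization.

The lower bounds apply to all estimators. They also cover any scheme whose observations can be simulated from complete multicast data. This includes idealized packet pairs, flexicast probes [9], and adaptive choices of receivers. The bounds concern links far from the receivers and nonparametric classes. A parametric assumption that ties the mean to the variance can avoid them.

### D. Related Work

Lo Presti *et al.* [13] estimate discretized delay distributions and prove asymptotic normality on a fixed tree. Lawrence, Michailidis, and Nair [9], [10] develop likelihood methods, and obtain identifiability by conditioning on zero delays. Chen, Cao, and Bu [3] prove identifiability up to shifts and fit characteristic functions. The closest result on scaling is that of Bhamidi, Rajagopal, and Roch [2]. For bounded delays with variances bounded below, they recover the topology and any fixed number of central moments from polylogarithmically many probes. They do not determine how the cost of a distribution depends on its accuracy. We know of no earlier load threshold for this problem.

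Our light-load estimator uses an idea from the random cluster model of Mossel and Steel [14]: equal values in two subtrees reveal the value at their common ancestor. See also [11]. In that model a mutation erases the ancestral state, so the subcritical argument does not carry over to additive delays. A different transition in estimation rates, for a parametric diffusion on a tree, appears in [1].

We also use Kotlarski's identity [8], lower bounds by moment matching [12], and the passage from moments to Wasserstein distance [7]. Logarithmic rates are familiar in deconvolution with very smooth noise [6]. Here that smoothness is created by the tree.

## II. Tree and Delay Models

### A. Tree Model

We largely follow the notation of [5]. The tree is finite and known. Its root $0$ is the source and has the single child $1$. Every other nonleaf node is a **branch node**, with between $2$ and $b$ children. The leaves are the receivers.

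Node $k$ has parent $f(k)$ and set of children $d(k)$, and link $k$ joins $f(k)$ to $k$. We write $j\prec k$ if $j$ is a strict descendant of $k$. The receivers at or below $k$ form the set $R(k)$, and $h(k)$ is the distance from $k$ to the nearest of them. In the **balanced tree** $\mathcal T(b,h)$, $h\ge1$, each branch node has $b$ children and all $N=b^h$ receivers are at distance $h$ from node $1$.

### B. Delay Model

The queueing delays $D_k\ge0$ are independent across links, and probes are independent and identically distributed. The law of $D_k$ is
$$F_k=p_k\delta_0+(1-p_k)G_k,\qquad G_k(\{0\})=0 .$$
Link $k$ is **idle** if $D_k=0$ and **busy** otherwise. Put $D_0=X_0=0$ and $X_k=X_{f(k)}+D_k$. Each probe reveals $X_i$ at every receiver $i$. The expected number of idle links leaving a branch node $k$ is
$$\lambda_k=\sum_{j\in d(k)}p_j .$$

For $0<p<1$, let $\mathcal G_p$ be the set of laws on $[0,1]$ with mass at least $p$ at $0$. Let $\mathcal F_p\subset\mathcal G_p$ consist of those with no other atom. We measure error by the Wasserstein distance $W$, which is the $L^1$ distance between distribution functions. Equivalently, it is the largest difference between the expectations of a 1-Lipschitz function, so it bounds the difference of means. We write $\|\cdot\|$ for the total variation norm, under which probability measures have norm $1$.

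### C. Reference Nodes

For each link $k$, fix two children $k_1,k_2$ of $k$, a sibling $k_3$ of $k$, and a sibling $k_4$ of $f(k)$. Our estimators compute one statistic from the receivers under each of these four nodes. If $k$ is a receiver, the statistics for $k_1$ and $k_2$ are taken to be $X_k$. If $k_3$ or $k_4$ does not exist, its statistic is $X_0=0$.

## III. Estimation Under Light Load

### A. The Coincidence Estimator

Let $M_j=\min_{i\in R(j)}X_i$. Suppose each receiver delay is recorded with an arbitrary error of size at most $\eta\ge0$. Accept a probe if its recorded values satisfy
$$|M_{k_1}-M_{k_2}|\le2\eta,\qquad |M_{k_3}-M_{k_4}|\le2\eta .$$
Let $\widetilde F_k$ be the empirical law of the recorded $M_{k_1}-M_{k_3}$, clipped to $[0,1]$, over the accepted probes. Set $\widetilde F_k=\delta_0$ if there are none. Let $\theta_k$ be the acceptance probability when $\eta=0$.

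### B. Accuracy

*Theorem 1:* Suppose all link laws lie in $\mathcal F_p$.

(i) If $\eta=0$, then $\mathrm E\,W(\widetilde F_k,F_k)\le(\theta_kn)^{-1/2}$.

(ii) If $\lambda_j\ge\lambda>1$ at every branch node, then $\theta_k\ge c$ for every link, where $c>0$ depends only on $b,p,\lambda$.

(iii) If, in addition to the hypothesis of (ii), every $G_j$ has a density bounded by $\kappa\ge1$, then for all $\eta\ge0$,
$$\mathrm E\,W(\widetilde F_k,F_k)\le C\,(n^{-1/2}+\kappa\eta),\qquad C=C(b,p,\lambda).$$

Part (iii) shows that the result does not rest on exact ties. The required timestamp precision is independent of the size of the tree.

## IV. Smoothing Under Heavy Load

### A. The Smoothing Inequality

Let $P_k$ be the joint law of $(X_i-X_k)_{i\in R(k)}$. For finite signed measures $\sigma$ on $\mathbb R$ and $P$ on $\mathbb R^I$, let $\sigma\star P$ be the image of $\sigma\otimes P$ under $(x,y)\mapsto x\mathbf 1+y$. Changing $F_k$ by $\sigma$ changes the law of the receiver delays by at most $\|\sigma\star P_k\|$, because the remaining links contribute a convolution with a probability measure.

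Let $\Sigma_m$ be the space of finite signed measures on $[0,1]$ that annihilate all polynomials of degree less than $m$. Define
$$\Delta_m(k)=\sup\{\|\sigma\star P_k\|:\ \sigma\in\Sigma_m,\ \|\sigma\|\le1\}.$$
This measures how much the receivers can see of $F_k$ beyond its first $m-1$ moments.

For $\kappa\ge1$, call $G_j$ **$\kappa$-regular** if its distributional derivative is a measure with $\|G_j'\|\le\kappa$. That is, $G_j$ has a density of total variation at most $\kappa$ on $\mathbb R$. Uniform and exponential laws qualify for suitable $\kappa$. In this section delays may be unbounded, and $p_j=0$ is allowed.

*Theorem 2:* Let $k$ be a branch node. Suppose that $\lambda_j\le\lambda<1$ at every branch node $j\preceq k$, and that $G_j$ is $\kappa$-regular for every $j\prec k$. Then for all $m\ge1$,
$$\Delta_m(k)\le2\exp\Big(-\frac{(1-\lambda)^2m}{8b\kappa}\Big)+\sum_{i\in R(k)}\ \prod_{i\preceq j\prec k}\Big(p_j+\frac{4\kappa}m\Big).\tag{1}$$
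If $\lambda+4b\kappa/m\le1$, the sum is at most $(\lambda+4b\kappa/m)^{h(k)}$. Consequently, with positive constants depending only on $b,\kappa,\lambda$,
$$\Delta_m(k)\le Ce^{-c\min\{m,h(k)\}}.\tag{2}$$

### B. Indistinguishable Distributions

The resulting obstruction is present near any such network whose link $k$ has a delay density bounded below on an interval.

*Theorem 3:* Assume the hypotheses of Theorem 2, and suppose $F_k$ dominates $a>0$ times Lebesgue measure on $[0,1]$. For every $m\ge1$ there are laws $F^+,F^-$ with average $F_k$ and idle probability $p_k$ such that
$$W(F^+,F^-)\ge\frac a{2m+2},$$
and deciding with success probability $3/4$ which of them governs link $k$ requires at least $1/(2\Delta_m(k))$ probes. This holds even if all other link laws are known.

## V. Estimation at Any Load

### A. Averaged Delays

We use a local aggregator of the kind introduced in [5, Sec. IV]. Put $Y_i=X_i$ at receivers. At a branch node $j$, let $Y_j$ be the average of $Y$ over two fixed children. Then
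$$Z_1:=Y_{k_1}-Y_{k_3}=D_k+\zeta_1,\qquad Z_2:=Y_{k_2}-Y_{k_4}=D_k+\zeta_2.\tag{3}$$
The variables $D_k,\zeta_1,\zeta_2$ involve disjoint sets of links and are therefore independent. Each $\zeta_i$ is a sum of link delays with weights $\pm2^{-l}$, $l\ge0$, and at most $3\cdot2^l$ links have a weight of size $2^{-l}$.

For delays in $[0,1]$, it follows that $\mathrm{Var}(Z_i)<2$ and that the fourth central moments are bounded by an absolute constant. Hence the sample covariance of $Z_1$ and $Z_2$ estimates $\mathrm{Var}(D_k)$ with error $O(n^{-1/2})$ on every tree.

### B. A Minimum Distance Estimator

Index probes by superscripts, let $\bar Z_1$ be the sample mean of $Z_1$, and define
$$\widehat A_0(t)=\frac1n\sum_{l=1}^ne^{\mathrm itZ_2^{(l)}},\qquad \widehat A_1(t)=\frac{\mathrm i}n\sum_{l=1}^n\big(Z_1^{(l)}-\bar Z_1\big)e^{\mathrm itZ_2^{(l)}} .$$
Let $\chi_F$ be the characteristic function of $F$ after centering at its mean. For an integer $m$, let $\widehat F_k$ minimize
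$$\frac1m\int_0^m\big|\widehat A_0(t)\chi_F'(t)-\widehat A_1(t)\chi_F(t)\big|\,dt\tag{4}$$
over the weakly compact set $\mathcal G_p$. The criterion is Kotlarski's identity [8] with its denominators cleared, so characteristic functions are allowed to vanish.

*Theorem 4:* Suppose all link laws lie in $\mathcal G_p$. There is a constant $C$, depending only on $p$, with the following property. If $m\ge2$ and $n\ge e^{Cm}$, then with probability at least $3/4$,
$$W(\widehat F_k,F_k)\le\frac Cm,\qquad\Big|\int x\,d\widehat F_k-\mathrm ED_k\Big|\le\frac C{m^2}.$$

## VI. The Utilization Threshold

### A. Distributions and Means

Let $n_{\rm dist}$ be the least $n$ such that, for each link of $\mathcal T(b,h)$, some estimator using $n$ exactly recorded probes has $W$-error at most $\varepsilon$ with probability at least $3/4$, whenever all link laws lie in $\mathcal F_p$. Define $n_{\rm mean}$ in the same way for the mean delay.

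*Theorem 5:* Fix $b\ge2$ and $0<p<1$. The following hold for all $h\ge1$ and $0<\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ and all other constants are positive and depend only on $b$ and $p$.

(i) If $bp>1$, then $n_{\rm dist}\asymp n_{\rm mean}\asymp\varepsilon^{-2}$.

(ii) If $bp<1$, then
$$\log n_{\rm dist}\asymp\log\tfrac1\varepsilon+\min\{\varepsilon^{-1},\log N\},$$
$$\log n_{\rm mean}\asymp\log\tfrac1\varepsilon+\min\{\varepsilon^{-1/2},\log N\}.$$
If also $\varepsilon\le c/\log N$, then $cN^{\gamma}\le n_{\rm dist}\le C\varepsilon^{-2}N^{4\gamma}$, where $\gamma=-\log_b(bp)$.

(iii) If $bp=1$, then $c\varepsilon^{-2}\le n_{\rm mean}\le n_{\rm dist}\le C\varepsilon^{-2}\log^4N$.

### B. Statistics That Remain Accessible

The centered delay $D_k-\mathrm ED_k$ lies in $[p-1,1]$. Call a continuous function $g$ on this interval **scalable** if $\mathrm E\,g(D_k-\mathrm ED_k)$ can be estimated within $\varepsilon$, in the sense above, from at most $\varepsilon^{-C}$ probes. This is required for all $\varepsilon\le1/2$ and all $h$, with $C$ independent of both.

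*Theorem 6:* Let $bp<1$. If $g$ extends analytically to a neighborhood of $[p-1,1]$, then it is scalable. If $g$ is scalable, then it is real analytic on $(p-1,1)$.

For example, every central moment is scalable, while the mean absolute deviation is not.

## VII. Conclusion

On balanced trees with independent bounded delays, nonparametric delay tomography is as efficient as direct measurement, up to a constant, when idle links percolate. Below the percolation threshold, its worst-case accuracy on large trees is only logarithmic in the number of probes, even for the mean. The variance studied in [5] belongs to the narrow class of statistics that remain accessible in both regimes.

We have not determined the constants in the exponents of Theorem 5(ii), or the exact order at $bp=1$. Dependent link delays are also outside the present analysis.

## Appendix: Proofs of Theorems

We use the following standard facts. For (F1)–(F3), see [4].

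**(F1)** (Jackson.) A 1-Lipschitz function on $[0,1]$ is uniformly within $1/s$ of a polynomial of degree less than $s$.

**(F2)** (Markov, Bernstein.) If $\deg q\le m$, then $\max_{[0,1]}|q'|\le2m^2\max_{[0,1]}|q|$. The absolute values of the coefficients of $q$ sum to at most $C_1^m\max_{[1/e,1]}|q|$, for an absolute constant $C_1$.

**(F3)** (Bernstein.) A continuous function on a compact interval extends analytically to a neighborhood if and only if its best uniform polynomial approximation errors decay geometrically in the degree.

**(F4)** Let $S$ be a finite-dimensional space of continuous functions on a compact interval, with the supremum norm. Every linear functional on $S$ of norm less than $r$ is integration against a density of $L^1$ norm less than $r$. Indeed, the functionals so represented form a convex set with the same support function as the ball of radius $r$, and such a set contains the interior of that ball.

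**(F5)** (Le Cam.) Distinguishing single-probe laws $P,Q$ with success probability $3/4$ requires $n\ge1/\|P-Q\|$, since $\|P^{\otimes n}-Q^{\otimes n}\|\le n\|P-Q\|$. The same bound applies to estimating within $\varepsilon$ a quantity whose values in the two models are more than $2\varepsilon$ apart.

**(F6)** (Poisson–Jensen.) If $\phi$ is analytic in the upper half-plane, and bounded and continuous on its closure, then for $v>0$,
$$\log|\phi(\mathrm iv)|\le\frac1\pi\int_{\mathbb R}\frac{v\log|\phi(t)|}{v^2+t^2}\,dt .$$

### Proof of Theorem 1

(i) Put $U_j=M_j-X_{f(j)}\ge0$, with $U=0$ for missing reference nodes. Then
$$M_{k_1}-M_{k_2}=U_{k_1}-U_{k_2},\qquad M_{k_3}-M_{k_4}=D_{f(k)}+U_{k_3}-U_{k_4}.\tag{5}$$
The five variables on the right are independent of each other and of $D_k$. None has an atom away from $0$. Almost surely, therefore, a probe is accepted exactly when all five vanish. Call such a probe *clean*. This event is independent of $D_k$, and on it $M_{k_1}-M_{k_3}=D_k$.

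Given that there are $r$ clean probes, we have $r$ independent samples from $F_k$. The expected $W$-error is at most $1/(2\sqrt r)$ for $r\ge1$, and so at most $(r+1)^{-1/2}$ for all $r\ge0$. Since $r$ is binomial, $\mathrm E(r+1)^{-1}\le1/(\theta_k(n+1))$. Jensen's inequality gives (i).

(ii) Since $\lambda>1$, we can choose $\beta\in(0,1)$ and $x>1$ with $x^be^{-\beta\lambda}\le1-\beta$. Let $\partial_j$ be the set of links that are the first busy link on some downward path beginning with link $j$. Put $\psi_j=\mathrm E[x^{\#\partial_j};\,U_j>0]$. Then
$$\psi_j=(1-p_j)x+p_j\prod_{i\in d(j)}\psi_i,$$
where the product is replaced by $0$ at a receiver.

We claim that $\psi_j\le x(1-\beta p_j)$. This is clear at receivers. If it holds for the children of $j$, the product is at most $x^be^{-\beta\lambda}\le1-\beta$, which gives the claim for $j$. Since $\mathrm P[U_i>0]\le\psi_i$, the same bound on the product gives $\mathrm P[U_j=0]\ge p\beta$. Hence $\theta_k\ge p(p\beta)^4$.

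(iii) Condition on the set of idle links. If $U_j>0$, it is the minimum of $\#\partial_j$ variables. Each is a busy delay plus an independent term, and so has density at most $\kappa$. Thus $U_j$ has on $(0,\infty)$ a density at most
$$\kappa\,\mathrm E[\#\partial_j;\,U_j>0]\le\kappa\psi_j/(x-1)\le\kappa x/(x-1).$$
Away from their atoms at $0$, both differences in (5) therefore have densities at most $C\kappa$.

Every clean probe is accepted. Any other accepted probe almost surely has a true difference in $[-4\eta,4\eta]\setminus\{0\}$. So a probe is wrongly accepted with probability at most $\theta'=C'\kappa\eta$, the bound being on this last event. Let $r'$ count the probes for which that event occurs. Then $\widetilde F_k$ is within $2\eta+r'/(r+1)$ of the error-free estimator. Conditioning on one probe at a time gives $\mathrm E[r'/(r+1)]\le\theta'/\theta_k$. Now apply (i) and (ii). ■

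### Proof of Theorem 2

*Step 1: Integration.* For $\sigma\in\Sigma_s$ with $s\ge1$, let $J\sigma$ be the measure with density $x\mapsto\sigma((-\infty,x])$. It is supported on $[0,1]$ and has derivative $\sigma$. For Lipschitz $g$ we have $\int g'\,d(J\sigma)=-\int g\,d\sigma$. Taking $g$ polynomial, and then using (F1), gives
$$J\sigma\in\Sigma_{s-1},\qquad\|J\sigma\|\le\|\sigma\|/s.\tag{6}$$

*Step 2: Two recursions.* A *front* is a pair $(\mathcal U,\mathcal B)$ of disjoint sets of links below $k$, whose union meets each path from $k$ to $R(k)$ exactly once. Links in $\mathcal U$ are regarded as unexamined, and links in $\mathcal B$ as known to be busy. For $0\le s\le m$, define
$$H_s(\mathcal U,\mathcal B)=\sup_{\sigma\in\Sigma_s,\ \|\sigma\|\le1}\Big\|\sigma\star\Big(\bigotimes_{j\in\mathcal U}(F_j\star P_j)\otimes\bigotimes_{j\in\mathcal B}(G_j\star P_j)\Big)\Big\| .$$
Clearly $H_s\le1$. At a branch node, $P_j=\bigotimes_{i\in d(j)}(F_i\star P_i)$, so $\Delta_m(k)=H_m(d(k),\emptyset)$. In (7) and (8), a term $H$ in which a receiver $j$ is replaced by $d(j)$ is to be read as the trivial bound $1$.

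For $j\in\mathcal U$, the identity $F_j\star P_j=p_jP_j+(1-p_j)G_j\star P_j$ gives
$$H_s(\mathcal U,\mathcal B)\le p_jH_s\big((\mathcal U\setminus j)\cup d(j),\mathcal B\big)+(1-p_j)H_s(\mathcal U\setminus j,\mathcal B\cup j).\tag{7}$$

When $\mathcal U=\emptyset$ and $s\ge1$, we use the identity
$$\sigma\star\bigotimes_{j\in\mathcal B}(G_j\star P_j)=\sum_{j\in\mathcal B}J\sigma\star\Big((G_j'\star P_j)\otimes\bigotimes_{i\in\mathcal B\setminus j}(G_i\star P_i)\Big).$$
To check it, take Fourier transforms, and let $t_j$ be the sum of the frequency variables over $R(j)$. The left side becomes $\widehat\sigma(t)\prod_j\widehat G_j(t_j)\widehat P_j$, where $t=\sum_jt_j$. Now use $\widehat\sigma(t)=-\mathrm it\,\widehat{J\sigma}(t)$ and $-\mathrm it_j\widehat G_j(t_j)=\widehat{G_j'}(t_j)$.

In the $j$th term, $G_j'$ acts by convolution with a measure of norm at most $\kappa$. Removing this factor and applying (6), we obtain
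$$H_s(\emptyset,\mathcal B)\le\frac\kappa s\sum_{j\in\mathcal B}H_{s-1}\big(d(j),\mathcal B\setminus j\big).\tag{8}$$

*Step 3: A bound preserved by the recursions.* Set
$$\alpha=1-\lambda,\quad z=e^{\alpha^2/(2b)},\quad y_j=ze^{\alpha p_j},\quad\tau=\frac{2\kappa}m,\quad L=\frac m{4\kappa}.$$
For every $j\preceq k$,
$$\prod_{i\in d(j)}y_i\le z^be^{\alpha\lambda}=e^{\alpha-\alpha^2/2}\le1+\alpha\le2.\tag{9}$$
Let $a_j=1$ at receivers, and $a_j=\sum_{i\in d(j)}(p_i+2\tau)a_i$ at branch nodes. Define
$$\Phi_s(\mathcal U,\mathcal B)=z^{\,m-s+\#\mathcal B-L}\prod_{j\in\mathcal U}y_j,$$
$$\Psi(\mathcal U,\mathcal B)=\sum_{j\in\mathcal U}(p_j+2\tau)a_j+2\tau\sum_{j\in\mathcal B}a_j .$$
We claim that for every front and every $0\le s\le m$,
$$H_s\le\Phi_s+\Psi.\tag{10}$$

We induct on $2\#\mathcal U+\#\mathcal B$ plus twice the number of links strictly below the front. Every replacement in (7) and (8) decreases this number. When $j$ is replaced by $d(j)$, the new links contribute $a_j$ to $\Psi$ and the product in (9) to $\Phi$. If $j$ is a receiver, we assign the same contributions. The resulting bound is then valid without induction, because $a_j=1$.

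Suppose first that $\mathcal U\ne\emptyset$, and apply (7) to some $j\in\mathcal U$. The claim follows from the two inequalities
$$p_j(1+\alpha)+(1-p_j)z\le z(1+\alpha p_j)\le y_j,$$
$$p_ja_j+(1-p_j)2\tau a_j\le(p_j+2\tau)a_j .$$

Suppose next that $\mathcal U=\emptyset$. If $m-s+\#\mathcal B\ge L$, then $\Phi_s\ge1$ and there is nothing to prove. Otherwise $s>m-L>m/2$, so $\kappa/s\le\tau$, and also $\tau\#\mathcal B\le\tau L=1/2$. Write $\Phi_s$ and $\Psi$ for the values at $(\emptyset,\mathcal B)$. By (8), (9), and induction,
$$H_s(\emptyset,\mathcal B)\le\tau\sum_{j\in\mathcal B}(2\Phi_s+\Psi+a_j)\le\Phi_s+\tfrac12\Psi+\tfrac12\Psi .$$
This proves (10).

*Step 4: Conclusion.* At the front $(d(k),\emptyset)$ with $s=m$, (10) gives $\Delta_m(k)\le2z^{-L}+a_k$. This is (1). Moreover, $a_j\le(\lambda+4b\kappa/m)\max_{i\in d(j)}a_i$, which gives the stated bound on the sum. For $m\ge8b\kappa/(1-\lambda)$, the factor is at most $(1+\lambda)/2$, and (2) follows. For smaller $m$, use $\Delta_m(k)\le1$ and enlarge $C$. ■

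### Proof of Theorem 3

Write $x=(1+\cos\vartheta)/2$ with $0\le\vartheta\le\pi$, and let $\sigma$ have density $\operatorname{sgn}\sin((m+1)\vartheta)$ with respect to $dx$. If $\deg q<m$, then $q(x)\sin\vartheta$ is a sine polynomial of degree at most $m$. The sine series of the density contains only multiples of the frequency $m+1$. Hence $\sigma\in\Sigma_m$, and $\|\sigma\|=1$.

The density of $J\sigma$ is linear with slope $\pm1$ on each of $m+1$ intervals, whose lengths $l_i$ sum to $1$. Therefore
$$\|J\sigma\|\ge\sum_il_i^2/4\ge1/(4m+4).$$
The measures $F^\pm=F_k\pm a\sigma$ are probability laws with $W(F^+,F^-)=2a\|J\sigma\|$. Their receiver laws differ by at most $2a\Delta_m(k)\le2\Delta_m(k)$. Apply (F5). ■

### Proof of Theorem 4

Let $\mu,\widehat\mu$ be the means of $F_k,\widehat F_k$, and let $\phi,\chi$ be their centered characteristic functions. Put
$$\nu(t)=e^{\mathrm it\mu}\,\mathrm Ee^{\mathrm it\zeta_2},\qquad w=\phi\chi'-\phi'\chi .$$
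The function $w$ is entire, with $|w(z)|\le2e^{2|z|}$.

*Step 1: The averaged noise is at most exponentially small on average.* Let $\phi_j$ be the characteristic function of $D_j$, and put $I_j(v)=v^{-1}\int_0^v\log(1/|\phi_j(t)|)\,dt$. For $v\le1$, the bound $|\phi_j(t)|\ge\cos(t/2)$ gives $I_j(v)\le v^2$.

In the upper half-plane $|\phi_j|\le1$, and $\phi_j(\mathrm iv)\ge p$. Restricting the integral in (F6) to $[-v,v]$ gives $I_j(v)\le\pi\log(1/p)$ for all $v>0$. By the count of weights following (3),
$$\frac1m\int_0^m\log\frac1{|\nu(t)|}\,dt\le C\sum_{l\ge0}2^l\min\{1,m^24^{-l}\}\le C_0m,\tag{11}$$
where $C_0$ depends only on $p$.

*Step 2: $w$ is small on half of $[0,m]$.* By the independence in (3),
$$\mathrm Ee^{\mathrm itZ_2}=\phi\nu,\qquad\mathrm E\big[\mathrm i(Z_1-\mathrm EZ_1)e^{\mathrm itZ_2}\big]=\phi'\nu .$$
Since $\mathrm{Var}(Z_1)<2$, for each real $t$ we have
$$\mathrm E\big(|\widehat A_0-\phi\nu|+|\widehat A_1-\phi'\nu|\big)\le(1+2\sqrt2)/\sqrt n .$$
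With probability at least $3/4$, the average of this error over $[0,m]$ is at most $16/\sqrt n$. We work on that event from now on.

On the real line, $|\chi_F|\le1$ and $|\chi_F'|\le1$ for all $F\in\mathcal G_p$. So (4) is at most $16/\sqrt n$ at $F_k$, and hence also at $\widehat F_k$. It follows that $m^{-1}\int_0^m|\nu w|\,dt\le32/\sqrt n$. Apply Markov's inequality to this bound and to (11). We find that the closed set
$$S=\{t\in[0,m]:|w(t)|\le\omega\},\qquad\omega=128e^{4C_0m}/\sqrt n,$$
has measure at least $m/2$.

*Step 3: $w$ is small on a disc.* Let $L=Km$, where $K\ge81$ is an absolute integer fixed below. Choose points $t_1<\dots<t_L$ in $S$ with gaps at least $m/(2L)$. Greedy selection succeeds, since otherwise fewer than $L$ intervals of that length would cover $S$.

For $|z|\le m$, the Lagrange interpolant of $w$ at these points has modulus at most
$$\omega\sum_{l=1}^L\frac{(4L)^{L-1}}{(l-1)!\,(L-l)!}=\omega\frac{(8L)^{L-1}}{(L-1)!}\le\omega(8e)^L .$$
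Hermite's contour formula, on the circle of radius $L$, bounds the interpolation error by
$$\frac L{L-m}\,2e^{2L}\Big(\frac{2m}{L-m}\Big)^L\le4\Big(\frac{4e^2}K\Big)^L\le4e^{-L}.$$
If $n\ge e^{Cm}$ with $C$ large enough, then $\omega(8e)^L\le e^{-L}$. Thus $|w(z)|\le5e^{-Km}$ for $|z|\le m$.

*Step 4: Matching of exponential moments.* Let $\xi=e^{\mu-D_k}$ and $\widehat\xi=e^{\widehat\mu-\widehat D}$, where $\widehat D$ has law $\widehat F_k$. Expectations below are taken with the data fixed. For $0\le s\le m$, Jensen's inequality gives $1\le\phi(\mathrm is)=\mathrm E\xi^s\le e^m$. Integrating $(\chi/\phi)'=w/\phi^2$ from $0$ to $\mathrm is$ yields
$$|\mathrm E\widehat\xi^{\,s}-\mathrm E\xi^s|\le5me^{m-Km}.$$
By (F2), we can fix $K$ so that every polynomial $q$ of degree at most $m$ satisfies
$$|\mathrm Eq(\widehat\xi)-\mathrm Eq(\xi)|\le e^{-m}\max_{[1/e,1]}|q|.\tag{12}$$

*Step 5: The mean and the distribution.* Suppose $\widehat\mu\ge\mu$; the other case is symmetric. Let $T_r$ be the Chebyshev polynomial of degree $r=\lfloor m/2\rfloor$, and take $q(x)=T_r(e^{-\mu}x)^2$. Then $q\le1$ on $[0,e^\mu]$, so (12) gives $\mathrm Eq(\widehat\xi)\le2$. The atom of $\widehat F_k$ at $0$ gives
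$$\mathrm Eq(\widehat\xi)\ge p\,T_r(e^{\widehat\mu-\mu})^2\ge p\big(1+r^2(\widehat\mu-\mu)\big)^2 .$$
Hence $|\widehat\mu-\mu|\le C/m^2$.

Finally, let $g$ be 1-Lipschitz on $[-1,1]$ with $g(0)=0$. Then $g(-\log x)$ is $e$-Lipschitz and bounded by $1$ on $[1/e,e]$. By (F1), rescaled, it is within $C/m$ of a polynomial of degree at most $m$. By (12), the two centered laws are within $C/m$ in $W$. Adding the difference of the means completes the proof. ■

### Proof of Theorem 5

*Upper bounds.* Clearly $n_{\rm mean}\le n_{\rm dist}$. Theorem 1(i) and Markov's inequality give $n_{\rm dist}\le C\varepsilon^{-2}/\min_k\theta_k$. For $bp>1$, apply Theorem 1(ii).

Now let $\lambda=bp\le1$. By monotonicity, it suffices to bound $\theta_k$ when all idle probabilities equal $p$. Let $Q$ count the receivers joined by idle paths to a node of height $l\le h$. Then $\mathrm EQ=\lambda^l$ and $\mathrm EQ^2\le\lambda^l\sum_{i=0}^l\lambda^i$. By the Cauchy–Schwarz inequality,
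$$\mathrm P[Q>0]\ge\lambda^h\Big/\sum_{i=0}^h\lambda^i .$$
So $\theta_k\ge cN^{-4\gamma}$ if $\lambda<1$, and $\theta_k\ge ch^{-4}$ if $\lambda=1$. In addition, Theorem 4 gives $\log n_{\rm dist}\le C/\varepsilon$ and $\log n_{\rm mean}\le C/\sqrt\varepsilon$. Together these give all the upper bounds.

*The lower bound $c\varepsilon^{-2}$.* Give one link a uniform busy law, and idle probability either $(1+p)/2$ or $(1+p)/2+5\varepsilon$. The means differ by $5\varepsilon/2$, while the Kullback–Leibler divergence between the two link laws is at most $C\varepsilon^2$. Pinsker's inequality gives $n_{\rm mean}\ge c\varepsilon^{-2}$, even if the link is observed directly.

From now on $bp<1$. Links not otherwise specified have law $p\delta_0+(1-p)\mathrm{Unif}[0,1]$, so that Theorem 2 applies with $\kappa=2$ and $\lambda=bp$.

*The distribution.* Apply Theorem 3 to link $1$, with $a=1-p$ and $m=\lfloor a/(8\varepsilon)\rfloor\ge2$. The laws $F^\pm$ lie in $\mathcal F_p$ and are more than $2\varepsilon$ apart. Hence
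$$n_{\rm dist}\ge1/(2\Delta_m(1))\ge ce^{c\min\{1/\varepsilon,h\}}.$$
If $\varepsilon\le c/\log N$ with $c$ small, then $m$ exceeds a large multiple of $h$. In that case (1) gives $\Delta_m(1)\le C(bp)^h=CN^{-\gamma}$.

*The mean.* Let $m=\lfloor(9\varepsilon)^{-1/2}\rfloor\ge2$ and $v=1/(4m^2)$, so that $v>2\varepsilon$. If $\deg q<m$, then (F2) gives
$$|q(x)-q(v)|\le\tfrac12\max_{[0,1]}|q|\qquad(0\le x\le v).$$
Hence $\max_{[0,1]}|q|\le2\max_{[v,1]}|q|$, and so $|q(0)-q(v)|\le\max_{[v,1]}|q|$. By (F4), there is an absolutely continuous $\sigma$ on $[v,1]$ with $\|\sigma\|<2$ and $\int q\,d\sigma=q(0)-q(v)$ for all such $q$.

The positive and negative parts $\sigma^\pm$ have equal mass, less than $1$. Since $p<1/2$, we can choose a nonnegative multiple $\rho$ of Lebesgue measure on $[v,1]$ such that
$$F=p\delta_0+p\sigma^-+\rho,\qquad F^\sharp=p\delta_v+p\sigma^++\rho$$
are probability laws. By construction, $F-F^\sharp\in\Sigma_m$. Let $F^\flat$ be $F^\sharp$ shifted left by $v$. Then $F$ and $F^\flat$ lie in $\mathcal F_p$, and their means differ by $v$.

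Write $\mathcal P(A,B)$ for the receiver law when link $1$ has law $A$ and every link in $d(1)$ has law $B$. Moving a constant delay across node $1$ changes no observation, so
$$\mathcal P(F^\sharp,F^\flat)=\mathcal P(F^\flat,F^\sharp).$$
We may assume $h\ge2$, since the bound sought is trivial for $h=1$. Changing the links of $d(1)$ one at a time and using (2) gives
$$\|\mathcal P(F^\flat,F^\sharp)-\mathcal P(F^\flat,F)\|\le Ce^{-c\min\{m,h\}}.$$

To compare $\mathcal P(F,F^\flat)$ with $\mathcal P(F^\sharp,F^\flat)$, remove the convolution factors belonging to $d(1)$. This cannot decrease the norm of the difference. What remains has norm at most $2H_m(\mathcal U,\emptyset)$, where $\mathcal U$ is the set of grandchildren of node $1$. This quantity involves only links at or below $\mathcal U$. By (9) and (10),
$$H_m(\mathcal U,\emptyset)\le2^bz^{-L}+\sum_{j\in d(1)}a_j\le Ce^{-c\min\{m,h\}},$$
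with $z,L,a_j$ as in the proof of Theorem 2.

Thus $\mathcal P(F,F^\flat)$ and $\mathcal P(F^\flat,F)$ differ by at most $Ce^{-c\min\{m,h\}}$, while the means on link $1$ differ by more than $2\varepsilon$. By (F5), $n_{\rm mean}\ge ce^{c\min\{\varepsilon^{-1/2},h\}}$.

To finish, average the logarithm of each exponential lower bound with that of $c\varepsilon^{-2}$. For $\varepsilon_0$ small, this gives the lower bounds in (ii). ■

### Proof of Theorem 6

Suppose $g$ is analytic near $[p-1,1]$. By (F3), $g(-\log x)$ is within $Ce^{-cm}$ of a polynomial of degree at most $m$ on $[1/e,e^{1-p}]$. This interval contains both $\xi$ and $\widehat\xi$. By (12), the value of the functional at $\widehat F_k$ has error at most $C'e^{-c'm}$ when $n\ge e^{Cm}$. Taking $m$ of order $\log(1/\varepsilon)$ shows that $g$ is scalable.

Conversely, suppose $g$ is scalable. Fix $\mu\in(0,1-p)$, and let $E_m$ be the uniform distance on $[0,1]$ from $g(\cdot-\mu)$ to the polynomials of degree less than $m$. Then $E_m\to0$. Take $m$ large, and suppose $E_m>0$. By (F4), there is an absolutely continuous $\sigma\in\Sigma_m$ with $\|\sigma\|<1$ and $\int g(x-\mu)\,d\sigma=E_m/2$.

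Put $\alpha=\min\{\mu,1-p-\mu\}$. The measures $\sigma^\pm$ have equal masses and equal first moments, all less than $1/2$. We can therefore choose one nonnegative absolutely continuous $\rho$ on $[0,1]$ such that
$$F^\pm=p\delta_0+\alpha\sigma^\pm+\rho$$
are both probability laws with mean $\mu$. Indeed, the first moment required of $\rho$ lies strictly between $0$ and its required mass.

Place $F^\pm$ on link $1$ of $\mathcal T(b,m)$, and give all other links the law $p\delta_0+(1-p)\mathrm{Unif}[0,1]$. The two values of the functional differ by $\alpha E_m/2$. Taking $\varepsilon=\alpha E_m/5$, we obtain from (2) and (F5) that $\varepsilon^{-C}\ge ce^{cm}$. So $E_m$ decays geometrically, and by (F3), $g$ is analytic on $(-\mu,1-\mu)$. As $\mu$ varies, these intervals cover $(p-1,1)$. ■
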